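# A Short Proof of the Risk Bound for Causation Classification with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Whether one variable causes another can be learned from examples, by embedding each sample in a reproducing kernel Hilbert space and classifying the embeddings. Hu and Yi bounded the expected excess risk of such a classifier when it is trained on mislabeled examples with a corrected loss. We give a self-contained proof of their theorem, with a smaller bound, from two elementary inequalities. The first resamples a maximizer and does the work of both symmetrization and contraction. The second compares a classifier with one explicit competitor and does the work of the $\psi$-transform. No concentration inequality is used.

**Key words:** causation learning, classification calibration, kernel mean embedding, label noise, Rademacher complexity.

## 1. Introduction

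One way to discover cause and effect is to learn from pairs of variables whose causal status has been recorded. Lopez-Paz et al. (2015) developed a theory for this approach. They represented each sample by its *kernel mean embedding* and proved a high-probability bound for empirical risk minimization. Related analyses of two-stage sampling were given by Blanchard et al. (2021) for domain generalization and by Fiedler (2026) for support vector machines.

The recorded labels, however, may be wrong. For ordinary classification, Natarajan et al. (2013) removed the resulting bias by correcting the loss. Patrini et al. (2016) split the loss into even and odd parts and moved the correction onto the label. Hu and Yi (in press) studied loss correction for causation classification under two noise models. Their main result, Theorem 5, bounds the expected excess surrogate and misclassification risks of the corrected classifier and shows that both tend to zero.

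We prove that theorem from first principles by (1) treating both corrections as one loss with a real-valued label, (2) passing from the empirical process to the Rademacher complexity in a single comparison, and (3) relating the two risks by an affine inequality, which can be averaged directly.

Section 2 sets up the problem, and Section 3 states the two inequalities, neither of which involves mislabeling. Section 4 introduces label noise and states the theorem. Section 5 compares the argument with existing ones. Complete proofs are in the supplementary material that follows.

## 2. Learning Framework

### 2.1 Notation and Sampling Scheme

Let $k$ be a continuous, bounded, positive-definite kernel on a separable topological space $\mathcal Z$. Its reproducing kernel Hilbert space $(\mathcal H_k,\|\cdot\|)$ is then separable. A Borel probability measure $P$ on $\mathcal Z$ has the embedding $\mu_k(P)\triangleq\int k(z,\cdot)\,dP(z)$.

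The data come from $n$ independent units. Unit $i$ carries a copy $(P_i,l_i)$ of a random pair $(P,l)$, where $P$ is a distribution on $\mathcal Z$ and $l\in\{-1,1\}$ is its causal label. Given $P_i$, the sample $\mathcal S_i=(Z_{i1},\dots,Z_{im_i})$ consists of independent draws from $P_i$. We write $Z_i\triangleq Z_{i1}$, $m\triangleq\min_i m_i$, and

$$U\triangleq\mu_k(P),\qquad U_i\triangleq\mu_k(P_i),\qquad V_i\triangleq\frac1{m_i}\sum_{j=1}^{m_i}k(Z_{ij},\cdot).$$

Throughout, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of everything else.

### 2.2 Risks and Surrogate Functions

Let $\mathcal G$ be the set of measurable functionals $\mathcal H_k\to\mathbb R$, and let $\varphi:\mathbb R\to[0,\infty)$ be a surrogate function. With $\operatorname{sign}(0)=1$, put

$$R(f)\triangleq\mathbb P\{\operatorname{sign}f(U)\ne l\},\qquad R_0\triangleq\inf_{\mathcal G}R,\qquad R_\varphi(f)\triangleq\mathbb E\,\varphi(-lf(U)).$$

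Fix a class $\mathcal F\subseteq\mathcal G$, and let $f_0$ minimize $R_\varphi$ over $\mathcal F$. The *Rademacher complexity* of $\mathcal F$ is

$$\mathfrak R(\mathcal F)\triangleq\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(U_i)\Big|.$$

As in Hu and Yi, minimizers are taken to exist and to have measurable risks. We also keep their standing assumption $\mathfrak R(\mathcal F)=O(n^{-1/2})$, which is needed only for the limit statements.

Extend the loss $\varphi(-lt)$ affinely from $l=\pm1$ to any real label $w$:

$$\Phi(t,w)\triangleq\frac{1+w}2\varphi(-t)+\frac{1-w}2\varphi(t)=\varphi(0)+a(t)-w\,b(t).\tag{2.1}$$

Here $a(t)\triangleq\{\varphi(t)+\varphi(-t)\}/2-\varphi(0)$ is even and $b(t)\triangleq\{\varphi(t)-\varphi(-t)\}/2$ is odd. This is the splitting used by Patrini et al. (2016).

**Definition** (Bartlett, Jordan and McAuliffe 2006)**.** A convex $\varphi$ is *classification-calibrated* if, whenever $0<|\theta|\le1$,

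$$\inf_{t:\,\theta t\le0}\Phi(t,\theta)>\inf_{t\in\mathbb R}\Phi(t,\theta).$$

This is the usual condition for the margin loss $\alpha\mapsto\varphi(-\alpha)$. The definition displayed by Hu and Yi omits the reflection, but their logistic, hinge and exponential examples are calibrated only when it is included.

## 3. Two Elementary Inequalities

The first inequality controls the estimation error.

**Lemma 1.** *Let $T$ be a finite set, and let $(X_i,Y_i)$, $i=1,\dots,n$, be independent pairs of bounded random functions on $T$. Suppose that $|X_i(f)-X_i(g)|\le|Y_i(f)-Y_i(g)|$ for all $i$ and all $f,g\in T$. Then*

$$\mathbb E\max_{f\in T}\sum_{i=1}^n\{\mathbb EX_i(f)-X_i(f)\}\le2\,\mathbb E\max_{f\in T}\sum_{i=1}^n\sigma_iY_i(f).$$

Section S1 contains the proof. The conclusion is classical, and is normally obtained by symmetrization followed by the contraction principle (Ledoux and Talagrand 1991; Meir and Zhang 2003).

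From the contraction proof of Meir and Zhang, as presented by Maurer (2016), we borrow the replacement of one summand at a time under an arbitrary shift, and the closing two-point maximum. We apply these directly to the centered summand, using an independent copy of the maximizer. That resampling device is familiar from algorithmic stability (Bousquet and Elisseeff 2002).

The second inequality converts surrogate risk into misclassification risk. For $x\in\mathbb R$, define

$$\zeta_\varphi(x)\triangleq\min\Big\{1,\ \inf_{t:\,b(t)>0}\frac{a(t)+\max(x,0)}{b(t)}\Big\}.\tag{3.2}$$

**Lemma 2.** *Let $\varphi$ be classification-calibrated. Then*

*(a). $\zeta_\varphi:\mathbb R\to[0,1]$ is nondecreasing and continuous, and $\zeta_\varphi(0)=0$;*

*(b). for every $f\in\mathcal G$ and $t\in\mathbb R$,*

$$b(t)\{R(f)-R_0\}\le a(t)+R_\varphi(f)-\inf_{\mathcal G}R_\varphi.\tag{3.3}$$

Section S2 contains the proof. Comparisons of this kind are due to Zhang (2004) and Bartlett, Jordan and McAuliffe (2006). For calibrated convex $\varphi$, the transform introduced in the latter paper is $\psi(\theta)=\sup_t\{\theta b(t)-a(t)\}$. Thus, for $x\ge0$, $\zeta_\varphi(x)$ is the largest $\theta\in[0,1]$ with $\psi(\theta)\le x$, and (3.3) loses nothing against their bound. Our proofs do not use this identification.

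## 4. Risk of the Corrected Classifier

Suppose that unit $i$ reports a label $l_i^*\in\{-1,1\}$ in place of $l_i$. Hu and Yi assume one of two models, with known constants for $y=\pm1$:

$$\mathbb P(l_i^*=y\mid\mathcal S_i,\ l_i=y)=p_y^*,\tag{4.4}$$

$$\mathbb P(l_i=y\mid\mathcal S_i,\ l_i^*=y)=p_y.\tag{4.5}$$

Under (4.4), the correction requires $d\triangleq p_1^*+p_{-1}^*-1\ne0$. The corrected loss is

$$\varphi^*(t,y)\triangleq\begin{cases}\{p_{-y}^*\varphi(-ty)-(1-p_y^*)\varphi(ty)\}/d,&\text{under (4.4)};\\ p_y\varphi(-ty)+(1-p_y)\varphi(ty),&\text{under (4.5)}.\end{cases}\tag{4.6}$$

The corrected classifier $\hat f^{correct}$ minimizes, over $\mathcal F$,

$$\hat R_{\varphi^*}(f)\triangleq\frac1n\sum_{i=1}^n\varphi^*(f(V_i),l_i^*).$$

Set $\kappa\triangleq2/|d|$ under (4.4) and $\kappa\triangleq1$ under (4.5). In both cases $\kappa\ge1$.

**Theorem 1.** *Suppose that*

*(R1). every $f\in\mathcal F$ is $L_{\mathcal F}$-Lipschitz on $\mathcal H_k$;*

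*(R2). $\varphi(\pm f(h))\le B$ for all $f\in\mathcal F$ and $h\in\mathcal H_k$;*

*(R3). $\varphi$ is $L_\varphi$-Lipschitz, and $\varphi\ge1$ on $[0,\infty)$;*

*(R4). $k(z,z)\le1$ for all $z\in\mathcal Z$.*

*Put $L_\varphi^*\triangleq\kappa L_\varphi$, $B^*\triangleq\kappa B$, and*

$$\varepsilon\triangleq\frac1n\sum_{i=1}^n\sqrt{\frac{\mathbb E\,k(Z_i,Z_i)}{m_i}},\qquad\Delta\triangleq2L_\varphi^*\mathfrak R(\mathcal F)+4L_\varphi^*L_{\mathcal F}\,\varepsilon.$$

*Then, under either noise model,*

*(a). $0\le\mathbb E\{R_\varphi(\hat f^{correct})-R_\varphi(f_0)\}\le\Delta$;*

*(b). $\mathbb E\{R_\varphi(\hat f^{correct})-R_\varphi(f_0)\}\to0$ as $\min(n,m)\to\infty$;*

*(c). if $\varphi$ is classification-calibrated and $\inf_{\mathcal G}R_\varphi=R_\varphi(f_0)$, then*

&emsp;*(i) $0\le\mathbb E\{R(\hat f^{correct})-R_0\}\le\zeta_\varphi(\Delta)$;*

&emsp;*(ii) $\mathbb E\{R(\hat f^{correct})-R_0\}\to0$ as $\min(n,m)\to\infty$.*

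The theorem is proved in Section S3. It contains Theorem 5 of Hu and Yi, in which $\Delta$ is replaced by the larger quantity

$$\begin{aligned}C(n,m,L_\varphi^*,L_{\mathcal F},B^*)+\frac{2B^*}n=\Delta&+2L_\varphi^*\mathfrak R(\mathcal F)+2B^*\sqrt{\frac{\log(2n)}{2n}}\\&+\frac{4L_\varphi^*L_{\mathcal F}}n\sum_{i=1}^n\sqrt{\frac{\log(2n^2)}{2m_i}}+\frac{2B^*}n.\end{aligned}$$

Their iterated limits follow from our joint limits, with the inner limit read as an upper limit if it does not exist. Taking (4.5) with $p_1=p_{-1}=1$ gives their Theorem 1 (a)–(c) for clean labels, with the same $\zeta_\varphi$.

Condition (R2) and the lower bound in (R3) are listed only for this comparison, and the proof uses neither. The joint limits also need no relation between $n$ and $m$. In particular, they dispense with the requirement $(\log n)/m\to0$, which Lopez-Paz et al. (2015, Section 3.2) conjectured to be an artifact of their proof.

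## 5. Discussion

The constant $C$ of Hu and Yi is the bound in Theorem 3 of Lopez-Paz et al. (2015) at failure probability $1/n$. That bound rests on concentration of the empirical process, symmetrization, contraction, a tail bound for each embedding, and a union bound. Reaching Theorem 5 from it further requires the label correction, a passage to expectations, and the $\psi$-transform. We have not seen the supplement of Hu and Yi, so this describes the route that their constant indicates.

A stricter benchmark is the textbook analysis in expectation (e.g., Bach 2024, Chapter 4), adapted to the present setting. It is the shortest route we know from existing results. It already avoids concentration and the logarithmic terms, and we claim no novelty for that saving. It still needs three separate results: symmetrization, contraction, and the calibration theorem.

Lemma 1 replaces the first two with an argument about as long as the usual proof of contraction alone. The symmetrization stage disappears, and the Rademacher process of the losses is never formed.

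Lemma 2 replaces the third. The usual proof minimizes the conditional risk at each input, identifies the integral of these minima with $\inf_{\mathcal G}R_\varphi$, and applies Jensen's inequality to $\psi$. One then applies Jensen's inequality again over the training data and inverts $\psi$. Here the classifier is reset to $\pm t$ where its sign is wrong, and the resulting inequality is averaged.

The conclusions of both lemmas were known. The contribution lies in their short proofs and in the reduction of the theorem to them.

## Supplementary Material

### S1. Proof of Lemma 1

Fix $i$, drop the subscript, and write $\bar X(f)=\mathbb EX(f)$. We claim that every deterministic $u:T\to\mathbb R$ satisfies

$$\mathbb E\max_f\{u(f)+\bar X(f)-X(f)\}\le\mathbb E\max_f\{u(f)+2\sigma Y(f)\}.\tag{S.1}$$

Let $\tau$ be the maximizer on the left, with ties broken by a fixed order. Let $\tau'$ have the same law as $\tau$ and be independent of $(X,Y)$. Then $\mathbb Eu(\tau)=\mathbb Eu(\tau')$ and $\mathbb E\bar X(\tau)=\mathbb EX(\tau')$. Hence the left side of (S.1) equals

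$$\begin{aligned}\mathbb E\Big[\frac{u(\tau)+u(\tau')}2+X(\tau')-X(\tau)\Big]&\le\mathbb E\Big[\frac{u(\tau)+u(\tau')}2+|Y(\tau')-Y(\tau)|\Big]\\&\le\mathbb E\max_{f,g}\Big[\frac{u(f)+2Y(f)}2+\frac{u(g)-2Y(g)}2\Big],\end{aligned}$$

and the last expression is the right side of (S.1).

Now apply (S.1) for $i=1,\dots,n$ in turn, conditionally on $(X_j,Y_j,\sigma_j)_{j\ne i}$, with

$$u=\sum_{j<i}2\sigma_jY_j+\sum_{j>i}(\bar X_j-X_j).$$

Each application replaces $\bar X_i-X_i$ by $2\sigma_iY_i$ without decreasing the expected maximum. $\square$

### S2. Proof of Lemma 2

Let $c$ be a subgradient of $\varphi$ at $0$. Inserting $\varphi(s)\ge\varphi(0)+cs$ into (2.1) gives

$$\Phi(t,\theta)\ge\varphi(0)-c\theta t\qquad(|\theta|\le1,\ t\in\mathbb R).\tag{S.2}$$

The case $\theta=0$ shows that $a\ge0$. By calibration, each $\theta\in(0,1)$ admits a $t>0$ with $\Phi(t,\theta)<\Phi(0,\theta)=\varphi(0)$, that is, with $a(t)<\theta b(t)$. This forces $c>0$ in (S.2). It also gives $b(t)>0$ and $\zeta_\varphi(0)<\theta$, so $\zeta_\varphi(0)=0$.

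(a). By (3.2), $\zeta_\varphi$ is nondecreasing, takes values in $[0,1]$, and vanishes on $(-\infty,0]$. On $[0,\infty)$ it is an infimum of affine functions, hence concave and upper semicontinuous. Concavity gives continuity on $(0,\infty)$, and upper semicontinuity gives it at $0$.

(b). We may assume $R_\varphi(f)<\infty$. Let $\theta:\mathcal H_k\to[-1,1]$ be measurable with $\theta(U)=\mathbb E(l\mid U)$, and let $A=\{\operatorname{sign}f\ne\operatorname{sign}\theta\}$. Inside expectations, functionals are evaluated at $U$. Conditioning on $U$ gives

$$R_\varphi(f)=\mathbb E\,\Phi(f,\theta),\qquad R(f)=\tfrac12\mathbb E(1-\theta\operatorname{sign}f).$$

The second formula shows that $R_0=R(\theta)$ and $R(f)-R_0=\mathbb E(|\theta|1_A)$.

Define $g\in\mathcal G$ by $g=t\operatorname{sign}\theta$ on $A$ and $g=f$ elsewhere. On $A$ we have $\theta f\le0$, so $\Phi(f,\theta)\ge\varphi(0)$ by (S.2), whereas $\Phi(g,\theta)=\varphi(0)+a(t)-|\theta|b(t)$. Therefore

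$$R_\varphi(f)-\inf_{\mathcal G}R_\varphi\ge R_\varphi(f)-R_\varphi(g)\ge\mathbb E\big[\{|\theta|b(t)-a(t)\}1_A\big]\ge b(t)\{R(f)-R_0\}-a(t).\quad\square$$

### S3. Proof of Theorem 1

Write $\hat f=\hat f^{correct}$ and $\hat R=\hat R_{\varphi^*}$. For fixed $f\in\mathcal F$, put $X_i(f)=\varphi^*(f(V_i),l_i^*)$ and $Q(f)=\mathbb E\hat R(f)$. By (R4), $U_i$ and $V_i$ lie in the unit ball, so $f(U_i)$, $f(V_i)$ and $X_i(f)$ are bounded.

**Step 1: the labels.** In each line of (4.6) the two coefficients sum to one. Comparison with (2.1) gives $\varphi^*(t,l_i^*)=\Phi(t,w_i)$, where

$$w_i=\frac{l_i^*-p_1^*+p_{-1}^*}d\ \text{ under (4.4)},\qquad w_i=l_i^*(2p_{l_i^*}-1)\ \text{ under (4.5)}.$$

The first of these is the corrected label of Patrini et al. (2016).

Under (4.4), $\mathbb E(l_i^*\mid\mathcal S_i,l_i)=d\,l_i+p_1^*-p_{-1}^*$, so $\mathbb E(w_i\mid\mathcal S_i,l_i)=l_i$. Under (4.5), $\mathbb E(l_i\mid\mathcal S_i,l_i^*)=w_i$. In both cases $\mathbb E(w_i\mid\mathcal S_i)=\mathbb E(l_i\mid\mathcal S_i)$ and $|w_i|\le\kappa$.

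By (2.1), $\Phi(t,w)$ is affine in $w$ and $\max(1,|w|)L_\varphi$-Lipschitz in $t$. Hence

$$\mathbb EX_i(f)=\mathbb E\,\varphi(-l_if(V_i)),\qquad|X_i(f)-X_i(g)|\le L_\varphi^*|f(V_i)-g(V_i)|.\tag{S.3}$$

**Step 2: the embeddings.** Given $P_i$, the vector $V_i$ is an average of $m_i$ independent vectors with mean $U_i$. The cross terms vanish, so

$$\mathbb E\|V_i-U_i\|^2=\frac{\mathbb E\,k(Z_i,Z_i)-\mathbb E\|U_i\|^2}{m_i}.$$

By the Cauchy–Schwarz inequality, $n^{-1}\sum_i\mathbb E\|V_i-U_i\|\le\varepsilon$. With (R1), (R3) and (S.3), this gives

$$|Q(f)-R_\varphi(f)|\le L_\varphi L_{\mathcal F}\,\varepsilon\qquad(f\in\mathcal F).\tag{S.4}$$

**Step 3: the empirical process.** For finite $T\subseteq\mathcal F$, apply Lemma 1 with $Y_i(f)=L_\varphi^*f(V_i)$, as (S.3) permits. Since $\sigma_if(V_i)\le\sigma_if(U_i)+L_{\mathcal F}\|V_i-U_i\|$, we obtain

$$\mathbb E\sup_{f\in T}\{Q(f)-\hat R(f)\}\le2L_\varphi^*\{\mathfrak R(\mathcal F)+L_{\mathcal F}\,\varepsilon\}.\tag{S.5}$$

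The bound extends to $T=\mathcal F$ by separability. Take a countable dense set $D\subseteq\mathcal H_k$. Since $\mathbb R^D$ is separable and metrizable, there is a countable $\mathcal F'\subseteq\mathcal F$ such that every $f\in\mathcal F$ is the pointwise limit on $D$ of a sequence in $\mathcal F'$. By (R1), that sequence converges everywhere and is uniformly bounded on the unit ball, so $\hat R$ and $Q$ converge along it. The suprema over $\mathcal F$ and $\mathcal F'$ therefore agree, and monotone convergence applies as $T\uparrow\mathcal F'$.

**Step 4: conclusion.** By the definition of $f_0$, by (S.4), and because $\hat R(\hat f)\le\hat R(f_0)$,

$$0\le R_\varphi(\hat f)-R_\varphi(f_0)\le\sup_{f\in\mathcal F}\{Q(f)-\hat R(f)\}+\{\hat R(f_0)-Q(f_0)\}+2L_\varphi L_{\mathcal F}\,\varepsilon.$$

The middle term has mean zero. Taking expectations and using (S.5) and $L_\varphi\le L_\varphi^*$ proves (a). Since $\varepsilon\le m^{-1/2}$ and $\mathfrak R(\mathcal F)\to0$, we have $\Delta\to0$ as $\min(n,m)\to\infty$, which proves (b).

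For (c), put $f=\hat f$ in (3.3) and take expectations. By (a) and the hypothesis $\inf_{\mathcal G}R_\varphi=R_\varphi(f_0)$,

$$b(t)\,\mathbb E\{R(\hat f)-R_0\}\le a(t)+\Delta\qquad(t\in\mathbb R).$$

As $0\le R(\hat f)-R_0\le1$, definition (3.2) gives (i). Statement (ii) follows from $\Delta\to0$ and Lemma 2 (a). $\square$

## References

Bach, F. (2024). *Learning Theory from First Principles.* MIT Press.

Bartlett, P. L., M. I. Jordan, and J. D. McAuliffe (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association 101*(473), 138–156.

Blanchard, G., A. A. Deshmukh, Ü. Dogan, G. Lee, and C. Scott (2021). Domain generalization by marginal transfer learning. *Journal of Machine Learning Research 22*(2), 1–55.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research 2*, 499–526.

Fiedler, C. (2026). Statistical learning theory for distributional classification. arXiv:2601.14818.

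Hu, P. and G. Y. Yi (in press). Addressing label noise in causation classification via kernel embeddings. *Statistica Sinica*, doi:10.5705/ss.202023.0202. Theorem numbers refer to the accepted author version.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces.* Berlin: Springer.

Lopez-Paz, D., K. Muandet, B. Schölkopf, and I. Tolstikhin (2015). Towards a learning theory of cause-effect inference. In *International Conference on Machine Learning*, pp. 1452–1461.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, pp. 3–17.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research 4*, 839–860.

Natarajan, N., I. S. Dhillon, P. Ravikumar, and A. Tewari (2013). Learning with noisy labels. In *Advances in Neural Information Processing Systems*, Volume 26, pp. 1196–1204.

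Patrini, G., F. Nielsen, R. Nock, and M. Carioni (2016). Loss factorization, weakly supervised learning and label noise robustness. In *International Conference on Machine Learning*, pp. 708–717.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *The Annals of Statistics 32*(1), 56–85.
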